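# Ansatz-Free Lindbladian Learning with Product Probes at the Standard Quantum Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lindbladian of a quantum device specifies its coherent interactions and its Markovian noise. Ivashkov *et al.* showed that a Lindbladian with $M$ unknown, possibly nonlocal Pauli terms can be learned in situ from $\widetilde O(M^5/\varepsilon^4)$ product Pauli experiments, when $\varepsilon$ is half the smallest nonzero coefficient $\eta$. Later protocols reach $\varepsilon^{-2}$ experiments by using entangled probes. We reach this scaling in the original model, with $\widetilde O(M^{3.223}/\eta^2)+O(M^3\log M/\varepsilon^2)$ experiments. We also prove a lower bound of $\Omega(M^3\log M/\varepsilon^2)$, so the protocol is optimal up to a constant factor at high precision. Both bounds extend to any minimum evolution time $t_0$, and show that polynomial cost is possible exactly when $t_0=O(\log M/M)$.

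## I. Introduction

Calibration, error mitigation and the design of error-correcting codes all depend on a microscopic model of the hardware. For Markovian dynamics this model is the Lindblad generator. Its relevant terms are often unknown, and entangling gates used to probe it bring errors of their own. One would therefore like to learn the generator without an ansatz, using only single-qubit preparations, free evolution and single-qubit readout.

For closed systems this task is well understood. Zhou and Gong learn an arbitrary Hamiltonian from such experiments at the standard quantum limit [2]. For open systems, comparable guarantees are available under locality assumptions [7–10].

Ivashkov *et al.* [1] initiated the study of sparse Lindbladians without locality. Their product-probe protocol uses $\widetilde O(M^5/\varepsilon^4)$ queries. Zhou and Gong [3] removed its promise on the smallest coefficient. They use $\widetilde O(\Gamma^2M_0^2/\varepsilon^4)$ product Pauli queries, where $\Gamma$ bounds the strength and $M_0$ counts the Hamiltonian terms and all pairs of dissipator Paulis. Other protocols use stronger access: Bell sampling [6], or ancillas and error correction during the evolution [5]. Chen and Yu [4] learn arbitrary Lindbladians with stabilizer inputs and global Clifford measurements, which takes $\widetilde O(M^2/\varepsilon^2)$ queries in the sparse case. These works leave open whether product probes can learn a sparse Lindbladian with $\mathrm{poly}(M)/\varepsilon^2$ queries, and what the polynomial must be.

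We answer the first question affirmatively under the hypotheses of Ref. [1], and we settle the second at high precision. Write

$$
\mathcal L(\rho)=-i\sum_{s\ne0}h_s[P_s,\rho]+\sum_{u,v\ne0}a_{uv}\Big(P_u\rho P_v-\tfrac12\{P_vP_u,\rho\}\Big),\qquad a\succeq0, \tag{1}
$$

where the $P_u$ are $n$-qubit Pauli strings and $P_0=I$. The main new ingredient is a family of product measurements whose response to the coefficients is triangular. Triangularity prevents a nonzero term from being hidden by cancellation, and each data set tests many terms at once.

## II. Overview of Results

A *query* prepares a product of Pauli eigenstates, applies $e^{t\mathcal L}$ once, and measures every qubit along a Pauli axis. There are no ancillas and no intermediate controls. We may also impose a minimum evolution time $t\ge t_0$.

**Problem 1** (Ansatz-free Lindbladian learning [1]). At most $M$ of the coefficients $h_s,a_{uv}$ are nonzero, and each nonzero one has modulus in $[\eta,1]$. Their locations are unknown. Given $M$ and $\eta$, estimate every coefficient to additive error $\varepsilon$ with high probability.

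Throughout, $\alpha=\log_2(7/3)<1.223$. Our query bounds do not depend on $n$, and the classical processing is polynomial in $n$ and the query bound.

**Structure learning.** The first stage finds the exact supports of $h$ and $a$, including the off-diagonal entries. The corresponding stage of Ref. [1] uses $\widetilde O(M^4/\eta^4)$ queries and returns the diagonal support of $a$ and a superset of the support of $h$.

**Result 1** (Theorem 1). The nonzero coefficients can be located with $\widetilde O(M^{2+\alpha}/\eta^2)$ queries, each of duration at least $1/(M\log(M/\eta))$.

**Coefficient learning.** The second stage has no logarithmic dependence on $\varepsilon$, either in its query count or in its evolution times.

**Result 2** (Theorem 2). After structure learning, $O(M^3\log M/\varepsilon^2)$ queries of duration $\Theta(1/M)$ determine all coefficients to error $\varepsilon$.

At $\varepsilon=\eta/2$, the two stages compare with earlier work as follows.

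| Protocol | Probes | Needs $\eta$ | Queries |
|---|---|---|---|
| Ivashkov *et al.* [1] | product Pauli | yes | $\widetilde O(M^5/\varepsilon^4)$ |
| Zhou and Gong [3] | product Pauli | no | $\widetilde O(\Gamma^2M_0^2/\varepsilon^4)$ |
| Chen and Yu [4] | global Clifford | no | $\widetilde O(M^2/\varepsilon^2)$ |
| **This work** | product Pauli | yes | $\widetilde O(M^{3.223}/\varepsilon^2)$ |

Here $\Gamma$ can be of order $M$, and $M_0$ of order $M^2$.

**Optimality.** The rate of Ref. [4] is out of reach for product Pauli probes.

**Result 3** (Theorem 3). Every adaptive protocol for Problem 1 needs $\Omega(M^3\log M\cdot e^{Mt_0/13}/\varepsilon^2)$ queries, even if the supports are given. Locating the supports obeys the same bound with $\eta$ in place of $\varepsilon$.

For $\eta\le1/2$ and $\varepsilon\le1/6$, Theorems 1–3 have two consequences.

- If $\varepsilon\le\eta(\eta/M)^{1/8}$ and $t_0\le1/(M\log(M/\eta))$, the query complexity of Problem 1 is $\Theta(M^3\log M/\varepsilon^2)$. Indeed, $\alpha-1<1/4$, so the second stage dominates.
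- If $\varepsilon$ and $\eta$ are at least inverse polynomial in $M$, polynomially many queries suffice if and only if $t_0=O(\log M/M)$. Reference [1] placed this threshold between $\widetilde\Theta(1/M)$ and $M^{-1+\theta}$ for every fixed $\theta>0$.

Finally, without any promise on $\eta$, $M^{O(1/\theta)}\varepsilon^{-2-\theta}$ product Pauli queries suffice for each fixed $\theta\in(0,1)$, at the price of shorter evolution times (Theorem 4).

## III. Structure learning

Expand $\mathcal L(\rho)=\sum_{u,v}\mathcal L_{uv}P_u\rho P_v$ and group the entries into *sectors* according to the product $P_s\propto P_uP_v$. At most $M$ sectors are nonzero. Any one sector can be read completely with $\widetilde O(M^2/\eta^2)$ queries [3]. The diagonal sector $s=0$ reveals $\mathcal S_D=\{u:a_{uu}>0\}$. This still leaves about $M^2$ possible sectors for the off-diagonal entries, and further candidates for the Hamiltonian. We need to test them together.

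If every qubit is prepared and measured along different axes, one experiment gives a signal from every sector, as in Ref. [2]. With dissipation, that signal is a sum of entries and may vanish. Two entries whose labels differ only outside the support of $s$ can be separated only by using equal axes on a *witness qubit* [1, 11]. Equal axes, however, erase the signals of many other sectors.

We balance these effects in two steps. First, we arrange $\mathcal S_D\cup\{0\}$ in a binary tree and list the heavier branch first at each node. A label $u$ is then separated from all earlier labels by the $\ell(u)=O(\log M)$ bits at which it takes a lighter branch. This halving idea is familiar from partial identification [12] and heavy-path decompositions [13].

Second, at each of these bits we use equal axes with probability $1/4$. Reweighting the outcomes filters on that bit at a variance cost of $4/3$, *whatever the sector is*. A single data set therefore removes all labels earlier than $u$ in every sector.

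In a nonzero sector, consider the last label that carries a nonzero entry. Its filter removes all other entries, so the signal has modulus at least $\eta$. We never invert the triangular system, so its conditioning plays no role. The total overhead is, up to logarithms,

$$
\sum_u(4/3)^{\ell(u)}=O(M^{\alpha}).
$$

Appendix C gives the details, including the treatment of the anticommutator terms.

## IV. Coefficient learning

Polynomial differentiation [1, 7, 15] estimates a combination $\sum_jw_je^{t_j\mathcal L}=\mathcal L+\psi(\mathcal L)$. Making the remainder $\psi(\mathcal L)$ smaller than $\varepsilon$ forces the degree to grow with $1/\varepsilon$.

We keep the degree fixed and remove the remainder classically. On generators of bounded entrywise $\ell_1$ norm, $\psi$ is a contraction in the entrywise maximum norm. A fixed-point iteration thus recovers $\mathcal L$ and amplifies statistical errors by only a constant. Iterative inversion of a series has been used for local Hamiltonians [14]. Here the contraction comes from sparsity alone. The proof is in Appendix D.

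## V. Optimality of query complexity and time resolution

The hard instances have $K=\Theta(M)$ unknown parameters. Parameter $j$ lies in the sector with $Z$ on every qubit except $j$. It is visible only when qubit $j$ is prepared and measured along the same transverse axis, and this choice erases all the other sectors. Each query therefore depends on at most one parameter.

Background dephasing damps that dependence at rate $\Theta(M)$. The perturbation is also nilpotent, so the channel is exactly affine in the parameters and no information leaks at higher order. A query then supplies $O(\varepsilon^2e^{-\Omega(Mt)}/M^2)$ relative entropy. As in computation with noisy bits [16], getting all the parameters right requires $\Omega(K\log K)$ in total. Appendix E contains the proof.

## VI. Conclusion and Outlook

Product Pauli experiments learn sparse Lindbladians at the standard quantum limit, and their high-precision cost is $\Theta(M^3\log M/\varepsilon^2)$. We have not determined the exponent of structure learning, which lies between $3$ and $3.223$. We also do not know whether $\mathrm{poly}(M)/\varepsilon^2$ queries suffice without the promise on $\eta$. Our bounds are worst-case and assume ideal preparation and readout. When the interaction degree is small, the coefficient stage of Ref. [1] can be cheaper than ours and can follow our structure stage.

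## Appendix A: Notation

We assume $M\ge2$, $0<\varepsilon,\eta\le1$ and $0<\delta\le1/2$.

**Labels.** Identify the letters $0,X,Y,Z$ with $\mathbb F_2^2$, so that $X+Y=Z$. A label $u$ is a string of $n$ letters, and $P_u$ is the corresponding Hermitian Pauli operator. Then $P_uP_v\propto P_{u+v}$ and $P_uP_v=(-1)^{\langle u,v\rangle}P_vP_u$, where $\langle\cdot,\cdot\rangle$ is the symplectic form.

**Norms.** Every superoperator has a unique expansion $\mathcal A(\rho)=\sum\mathcal A_{uv}P_u\rho P_v$. Put $|\mathcal A|_1=\sum|\mathcal A_{uv}|$ and $|\mathcal A|_\infty=\max|\mathcal A_{uv}|$. Composition convolves the entries up to phases, so

$$
|\mathcal A\mathcal A'|_1\le|\mathcal A|_1|\mathcal A'|_1,\qquad
|\mathcal A\mathcal A'|_\infty,\ |\mathcal A'\mathcal A|_\infty\le|\mathcal A|_1|\mathcal A'|_\infty. \tag{A1}
$$

The generator (1) has a Hermitian matrix with at most $3M$ nonzero entries, and $|\mathcal L|_1\le2M$. The operator $\sum a_{uv}P_vP_u=\sum b_sP_s$ is Hermitian, so the $b_s$ are real. For nonzero $u,v,s$,

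$$
\mathcal L_{uv}=a_{uv},\qquad \mathcal L_{0s}=ih_s-\tfrac12b_s,\qquad h_s=\operatorname{Im}\mathcal L_{0s}. \tag{A2}
$$

**Sectors.** Sector $s$ consists of the entries $(x,x+s)$. It is *active* if one of these entries of $\mathcal L$ is nonzero. Each coefficient in (1) contributes to a single sector, so at most $M$ sectors are active. Define

$$
f^{\mathcal A}_s(x)=2^{-n}\operatorname{tr}(P_sP_xP_{x+s})\,\mathcal A_{x,x+s},
$$

which is the entry times a known phase. Write $f_s=f_s^{\mathcal L}$. Pauli orthogonality gives

$$
2^{-n}\operatorname{tr}[P_sP_q\,\mathcal A(P_q)]=\sum_x(-1)^{\langle x,q\rangle}f_s^{\mathcal A}(x). \tag{A3}
$$

**Settings.** A *setting* specifies preparation and measurement axes $p_i,m_i\in\{X,Y,Z\}$ for each qubit. It *reads* $(q,s)$ if $q_i\in\{0,p_i\}$ and $q_i+s_i\in\{0,m_i\}$ for all $i$. We denote preparation signs by $\sigma_i$ and outcomes by $o_i$. We write $\sigma^q=\prod_{q_i\ne0}\sigma_i$, and similarly $o^q$.

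## Appendix B: Chebyshev interpolation and sampling

### 1. A differentiation rule for times above $t_0$

Set $C_0=1300$.

**Lemma 1.** Let $\Lambda>0$, $t_0\ge0$, and let $r\ge\max\{1,C_0\Lambda t_0\}$ be an integer. Put $W=r/(C_0\Lambda)$. There are times $t_1,\dots,t_{r+1}\in[t_0,t_0+W]$ and real weights $w_j$ such that

$$
\varphi(z):=\sum_jw_je^{t_jz}=z+\psi(z),\qquad\psi(z)=\sum_{l>r}c_lz^l,
$$

and

$$
\sum_j|w_j|\le B:=4C_0r^2\Lambda\,e^{2\sqrt{C_0r\Lambda t_0}},\qquad
\sum_{l>r}l|c_l|\Lambda^{l-1}\le2^{-r}.
$$

*Proof.* Take the Gauss–Chebyshev nodes of the interval. Choose the weights so that $\sum w_jy_j$ is the derivative at time $0$ of the degree-$r$ interpolant of the data $y_j$. The rule is exact on polynomials of degree at most $r$, which gives the form of $\varphi$.

If $|y_j|\le1$, discrete orthogonality bounds each Chebyshev coefficient of the interpolant by $2$. Under the affine map of the interval to $[-1,1]$, time $0$ goes to $-\cosh\phi$, where $\cosh\phi=1+2t_0/W$. Hence $\phi\le2\sqrt{t_0/W}$. The Chebyshev polynomials satisfy $|T_l'(-\cosh\phi)|=l\sinh(l\phi)/\sinh\phi\le l^2e^{l\phi}$. Taking $y_j=\operatorname{sgn}w_j$ gives

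$$
\sum|w_j|\le4r^3W^{-1}e^{2r\sqrt{t_0/W}}=B.
$$

Since $t_0\le W$, we have $BW\le4r^3e^{2r}$ and $|c_l|\le B(2W)^l/l!$. Using $l!\ge(l/e)^l$ and $16r^3\le16^r$,

$$
\sum_{l>r}l|c_l|\Lambda^{l-1}\le2BW\sum_{l\ge r}\frac{(2r/C_0)^l}{l!}
\le16r^3e^{2r}\Big(\frac{2e}{C_0}\Big)^r\le\Big(\frac{32e^3}{C_0}\Big)^r\le2^{-r}.\qquad\square
$$

Unless stated otherwise we take $\Lambda=5M$. For any $\Lambda\ge2M$, Lemma 1 and (A1) give

$$
|\varphi(\mathcal L)-\mathcal L|_1\le2^{-r}\cdot2M. \tag{B1}
$$

If $|\mathcal A|_1,|\mathcal A'|_1\le\Lambda$, telescoping $\mathcal A^l-\mathcal A'^{\,l}$ also gives

$$
|\psi(\mathcal A)-\psi(\mathcal A')|_\infty\le2^{-r}|\mathcal A-\mathcal A'|_\infty. \tag{B2}
$$

### 2. Designs and filters

A *design* is a random choice of setting. A *filter* for sector $s$ consists of a real weight $g$ and a label $q$, both functions of the design's randomness, such that the setting reads $(q,s)$ whenever $g\ne0$. Its *kernel* is $k(x)=\mathbb E[g(-1)^{\langle x,q\rangle}]$, and its *cost* is $\mathbb E g^2$. Filters act only in post-processing, so many of them can share one data set.

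**Lemma 2.** Fix a design and $J$ filters of cost at most $G\ge1$, possibly for different sectors. For $0<\zeta\le1$, $O(GB^2\zeta^{-2}\log(J/\delta))$ queries estimate all $J$ numbers

$$
\sum_xk(x)f_s^{\varphi(\mathcal L)}(x)
$$

to error $\zeta$, with probability at least $1-\delta$.

*Proof.* Draw a setting, independent uniform signs $\sigma_i$, and a time $t_j$ with probability proportional to $|w_j|$. If the setting reads $(q,s)$, the prepared state $\rho_\sigma$ satisfies $\mathbb E_\sigma[\sigma^q\rho_\sigma]=2^{-n}P_q$. Thus $\sigma^qo^{q+s}$ has conditional mean $2^{-n}\operatorname{tr}[P_{q+s}e^{t_j\mathcal L}(P_q)]$.

Multiply this variable by the phase relating $P_sP_q$ to $P_{q+s}$, by $g$, and by $\operatorname{sgn}(w_j)\sum_l|w_l|$. By (A3), the result has the required mean. Its second absolute moment is at most $GB^2$. Apply median of means to the real and imaginary parts, and take a union bound. $\square$

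When $|k|\le1$, replacing $\varphi(\mathcal L)$ by $\mathcal L$ changes the estimated number by at most the right side of (B1).

The *dedicated design* for sector $s$, taken from Ref. [3], draws a uniform label $q$ and then a setting that reads $(q,s)$. For each $u$, the weight $g=(-1)^{\langle u,q\rangle}$ has cost $1$ and kernel $\mathbf 1[x=u]$. This design therefore estimates individual entries of the sector.

## Appendix C: Structure learning

We first find candidate labels. We then order the dissipator labels, construct the triangular filters, and show that they detect every active sector.

### 1. Candidate labels

This step follows Refs. [2–4], and the positivity argument is that of Chen and Yu [4].

**Lemma 3.** Suppose $2^{-r}\cdot2M\le\zeta/2$, and let $N_1=\lceil4B^2\zeta^{-2}\ln(6M/\delta)\rceil$. With $2N_1$ queries one obtains a list $\mathcal C$ of at most $N_1^2$ labels. With probability at least $1-\delta$, it contains every $v$ such that $|\mathcal L_{uv}|\ge\zeta$ for some $u$.

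*Proof.* The matrix $\chi(t)$ of $e^{t\mathcal L}$ is positive semidefinite with unit trace, so $|\chi_{uv}|^2\le\chi_{vv}$. Draw $t_j$ as in Lemma 2. For such a pair $u,v$, (B1) and Cauchy–Schwarz give

$$
\zeta/2\le|\varphi(\mathcal L)_{uv}|\le B\sqrt{\mathbb E_j\chi_{vv}(t_j)}.
$$

Prepare a uniformly random $Z$-basis state and measure in the same basis. Averaging over the input cancels the off-diagonal entries of $\chi$. The pattern of flipped bits is therefore distributed as the $X$-part of a label drawn from $\mathbb E_j\chi_{vv}(t_j)$. The $X$ basis samples the $Z$-part in the same way.

Take $N_1$ samples in each basis, and let $\mathcal C$ contain all combinations of the observed parts. There are at most $3M$ required labels. Each of their two parts is missed with probability at most $e^{-N_1\zeta^2/(4B^2)}\le\delta/(6M)$. $\square$

### 2. Ordering the dissipator labels

Suppose $\mathcal S_D$ is known, and put $U=\mathcal S_D\cup\{0\}$. Give the label $0$ mass $M+1$ and every other label mass $1$. Describe a label $x$ by its $2n$ bits $\langle x_i,c\rangle$, where $c\in\{X,Z\}$.

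Split $U$ by a bit on which it is not constant, and recurse until only singletons remain. At each split, call the part of smaller mass *light*, breaking ties arbitrarily. Order the leaves so that the other part precedes the light part. The *light bits* of $u$ are the bits at which its path enters a light part. Let $\ell(u)$ be their number.

**Lemma 4.** The label $0$ comes first. If $x\in U$ precedes $u$, then $x$ and $u$ differ on a light bit of $u$. Moreover,

$$
\ell(u)\le\log_2(2M+1),\qquad\sum_{u\in U}(4/3)^{\ell(u)}\le(2M+1)^\alpha.
$$

*Proof.* A part containing $0$ is never light. At the split separating an earlier label $x$ from $u$, the label $u$ is in the light part. Entering a light part at least halves the mass, which is initially at most $2M+1$.

For the sum, we show by induction that a subtree of mass $\mu$ contributes at most $\mu^\alpha$, counting only light bits inside that subtree. This holds at a leaf. If the light part has a fraction $y\le1/2$ of the mass, the inductive step requires

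$$
(1-y)^\alpha+\tfrac43y^\alpha\le1.
$$

The left side is convex in $y$ and equals $1$ at both $y=0$ and $y=1/2$. $\square$

### 3. Filters that serve every sector

For $s\ne0$, let $i(s)$ be the first qubit on which $s$ is nonzero.

**Lemma 5.** For each $u\in U$ there is a family of at most $\ell(u)+1$ designs with the following property. For every $s\ne0$, one of them admits a filter of cost at most $(4/3)^{\ell(u)+1}$ whose kernel satisfies:

1. $k_{u,s}(u)=1$ and $|k_{u,s}|\le1$;
2. $k_{u,s}(x)=0$ if $x$ differs from $u$ on a light bit of $u$;
3. $k_{u,s}(x)=0$ if $x$ differs from $u$ at qubit $i(s)$.

*Proof.* First consider one qubit, and drop its index.

If $p\ne m$, these letters form a basis of $\mathbb F_2^2$. The setting then reads $(q,s)$ for exactly one $q$, namely $q=0$ when $s\in\{0,m\}$ and $q=p$ otherwise. Select this $q$. If $p=m$ and $s=0$, select $q=p$. If $p=m$ and $s\ne0$, set $g=0$.

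Let $\nu(q)$ be the probability of selecting $q$. For a probability distribution $\pi$ supported where $\nu>0$, use the weight $g=(-1)^{\langle u,q\rangle}\pi(q)/\nu(q)$. Then

$$
k(x)=\sum_q\pi(q)(-1)^{\langle x+u,q\rangle},\qquad\mathbb Eg^2=\sum_q\frac{\pi(q)^2}{\nu(q)}.
$$

In all cases $k(u)=1$ and $|k|\le1$. If $\pi$ is uniform on $\{0,c\}$, then $k$ is the indicator of $\langle x,c\rangle=\langle u,c\rangle$. If $\pi$ is uniform on all four letters, then $k$ is the indicator of $x=u$.

We use three kinds of single-qubit design.

- $D_\emptyset$ gives probability $1/6$ to each pair with $p\ne m$.
- $D_c$ gives probability $1/4$ to $(c,c)$, and $3/16$ to each of the four unequal pairs containing $c$.
- $D_*$ gives probability $3/25$ to each equal pair, and $8/75$ to each unequal pair.

The selection rule gives the following table.

| Design | $s$ | $\nu$ | $\pi$ | Cost |
|---|---|---|---|---|
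| $D_\emptyset$ | any | has total mass $1$ | $\nu$ | $1$ |
| $D_\emptyset$ | $\ne0$ | $1/3$ on $0$ and $s$; $1/6$ on the others | uniform | $9/8$ |
| $D_c$ | $0$ | $3/4$ on $0$; $1/4$ on $c$ | uniform on $\{0,c\}$ | $4/3$ |
| $D_c$ | $c$ | $3/8$ on $0$ and $c$ | uniform on $\{0,c\}$ | $4/3$ |
| $D_c$ | other | $3/16$ on every letter | uniform | $4/3$ |
| $D_*$ | $0$ | $16/25$ on $0$; $3/25$ on the others | uniform | $425/256$ |
| $D_*$ | $\ne0$ | $16/25$ times the second row | uniform | $225/128$ |

Both costs of $D_*$ are below $(4/3)^2$.

Now treat the $n$ qubits independently. Use $D_\emptyset$ on a qubit with no light bit of $u$, use $D_c$ on a qubit whose only light bit is $\langle\cdot,c\rangle$, and use $D_*$ on a qubit with two light bits. The family consists of this design and its variants in which one factor $D_c$ is replaced by $D_*$.

Given $s$, choose a member that has $D_\emptyset$ or $D_*$ at $i(s)$, and use the uniform $\pi$ on that qubit. On the other $D_\emptyset$ qubits use $\pi=\nu$. On all remaining qubits follow the table. Let $g$ be the product of the local weights. Kernels and costs multiply over qubits. Each light bit costs at most $4/3$, and qubit $i(s)$ costs at most one further factor of $4/3$. $\square$

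### 4. Detecting the active sectors

Define $d(u,s)=\sum_xk_{u,s}(x)f_s(x)$.

**Lemma 6.** Let $s\ne0$. If $s$ is inactive, then $d(u,s)=0$ for all $u\in U$. If $s$ is active, some $u\in U$ satisfies $|d(u,s)|=|\mathcal L_{u,u+s}|\ge\eta$.

*Proof.* The first claim is immediate. For the second, positivity of $a$ implies that $a_{xy}\ne0$ only if $x,y\in\mathcal S_D$. Hence $f_s$ is supported on $U\cup\{s\}$. Put $i=i(s)$ and

$$
T=\{x:f_s(x)\ne0,\ x_i\ne s_i\}\subseteq U\setminus\{s\}.
$$

Suppose that $a_{x,x+s}\ne0$ for some $x\notin\{0,s\}$. Then $a_{x+s,x}\ne0$ too. The labels $x$ and $x+s$ differ at qubit $i$, so at least one of them lies in $T$. The last element $u$ of $T$ is therefore nonzero, because $0$ comes first. It follows that $|f_s(u)|=|a_{u,u+s}|\ge\eta$.

If there is no such $x$, then $b_s=0$, and activity forces $h_s\ne0$. In this case $T=\{0\}$. Take $u=0$, for which $|f_s(0)|=|h_s|\ge\eta$.

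In either case, let $x\ne u$ lie in the support of $f_s$. If $x\notin T$, then $x_i=s_i\ne u_i$. If $x\in T$, then $x$ precedes $u$. Lemmas 4 and 5 give $k_{u,s}(x)=0$ in both situations, so $d(u,s)=f_s(u)$. $\square$

### 5. Structure learning algorithm

**Algorithm 1.** Use Lemma 1 with

$$
r=\big\lceil\max\{\log_2(16M/\eta),\,C_0\Lambda t_0\}\big\rceil.
$$

Run Lemma 2 with accuracy $\eta/8$, and give each step total failure probability $\delta/4$.

1. Obtain $\mathcal C$ from Lemma 3 with $\zeta=\eta$.
2. Use the dedicated design for sector $0$ to estimate $a_{vv}$ for all nonzero $v\in\mathcal C$. Let $\mathcal S_D$ consist of the labels whose estimates exceed $\eta/2$ in modulus. Mark sector $0$ if this set is nonempty.
3. For each $u\in U$, run the designs of Lemma 5 and estimate $d(u,u+v)$ for all $v\in\mathcal C\setminus\{u\}$. Mark sector $u+v$ whenever the estimate exceeds $\eta/2$ in modulus.
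4. For each marked sector $s$, use its dedicated design to estimate $\mathcal L_{x,x+s}$ for $x\in U\cup\{s\}$. Read off $a$ and $h$ from (A2), and report the coefficients whose estimates exceed $\eta/2$ in modulus.

Abort if more than $M$ labels are selected in step 2, or if more than $M$ sectors are marked.

**Theorem 1** (Structure learning). Let $\mathcal L$ be as in Problem 1, let $t_0\ge0$, and put $\tau=Mt_0$. With probability at least $1-\delta$, Algorithm 1 finds the exact supports of $h$ and $a$ and estimates every entry of $\mathcal L$ to error $\eta/4$. It uses

$$
\frac{M^{2+\alpha}}{\eta^2}\,\operatorname{polylog}\!\Big(\frac M{\eta\delta}\Big)\,
\exp\!\Big(O\big(\tau+\sqrt{\tau\log(M/\eta)}\big)\Big)
$$

queries, with durations between $t_0$ and $O(t_0+\log(M/\eta)/M)$. The classical time is polynomial in $n$ and this query bound.

*Proof.* **Correctness.** Condition on the success of all four steps. By (B1) the bias is at most $\eta/8$, so every estimate has total error at most $\eta/4$. The list $\mathcal C$ contains $\mathcal S_D$, so step 2 is correct.

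Let $s\ne0$ be active, and take $u$ from Lemma 6. Since $|\mathcal L_{u,u+s}|\ge\eta$, the label $u+s$ lies in $\mathcal C$. Thus step 3 tests this pair and marks $s$. No inactive sector is marked. Step 4 then covers every nonzero entry of $\mathcal L$, and thresholding recovers the supports.

**Resources.** Each design is used with at most $|\mathcal C|+M+2$ filters. Every logarithm arising from Lemmas 2 and 3 is therefore $O(\log(BM/\eta\delta))$. Measure the query count in units of $B^2\eta^{-2}\log(BM/\eta\delta)$. Steps 1 and 2 cost $O(1)$, and step 4 costs $O(M)$. By Lemma 4, step 3 costs

$$
O\Big(\sum_{u\in U}(\ell(u)+1)(4/3)^{\ell(u)+1}\Big)=O(M^\alpha\log M).
$$

Substituting $r$ and $B$ gives the query bound, and Lemma 1 gives the durations. Evaluating one filter on one record takes $O(n)$ arithmetic operations, and there are $O(M|\mathcal C|+M^2)$ filters. $\square$

For $t_0\le1/(M\log(M/\eta))$ the exponential factor is constant, which gives Result 1.

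## Appendix D: Coefficient learning

Assume Algorithm 1 has succeeded. Let $\Omega$ contain the positions $(u,v)$ with $a_{uv}\ne0$, together with $(0,s)$ and $(s,0)$ for every active $s$. Then $|\Omega|\le3M$, and $\mathcal L$ is supported on $\Omega$. Let $\mathcal A_0$ be the estimate from Algorithm 1, restricted to $\Omega$.

**Algorithm 2.** Use Lemma 1 with $r=\max\{1,\lceil C_0\Lambda t_0\rceil\}$.

1. Run the dedicated design of each active sector to obtain an array $\mathcal Y$ that is within $\varepsilon/8$ of $\varphi(\mathcal L)$ on $\Omega$.
2. For $\lceil\log_2(2/\varepsilon)\rceil$ rounds, set $\mathcal A_{j+1}=(\mathcal Y-\psi(\mathcal A_j))|_\Omega$. Evaluate each required entry of $\psi(\mathcal A_j)$ classically to error $\varepsilon/8$.
3. Read off $h$ and $a$ from the last iterate using (A2).

**Theorem 2** (Coefficient learning). For every $t_0\ge0$, Algorithm 2 estimates all coefficients to error $\varepsilon$ with probability at least $1-\delta$. It uses

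$$
O\!\Big(\frac{M^3\log(M/\delta)}{\varepsilon^2}\Big)\,e^{O(Mt_0)}
$$

queries, with durations between $t_0$ and $O(t_0+1/M)$. The classical time is polynomial in $n$ and this query bound.

*Proof.* **Correctness.** Put $e_j=|\mathcal A_j-\mathcal L|_\infty$, so that $e_0\le1$. If $e_j\le1$, then $|\mathcal A_j|_1\le2M+|\Omega|\le\Lambda$. Since $\mathcal L=\varphi(\mathcal L)-\psi(\mathcal L)$, inequality (B2) gives

$$
e_{j+1}\le e_j/2+\varepsilon/4.
$$

By induction, $e_j\le1$ and $e_j\le2^{-j}+\varepsilon/2$ for all $j$. The last iterate has error at most $\varepsilon$.

**Queries.** We have $B\le4C_0r^2\Lambda e^{2r}=O(M)e^{O(Mt_0)}$. Apply Lemma 2 with $G=1$ to each of at most $M$ sectors, with failure probability $\delta/(2M)$ per sector.

**Classical cost.** The bound $|c_l|\le B(2W)^l/l!$ lets us truncate $\psi$ at degree $O(r+\log(M/\varepsilon))$ with error at most $\varepsilon/16$. Expand each remaining power of $\mathcal A_j$ into words in its entries. Each word contributes to a single entry, with an efficiently computable position and phase. The total absolute weight is at most $\sum_l|c_l|\Lambda^l\le\Lambda$.

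To sample a word in proportion to its weight, choose its length $l$ in proportion to $|c_l||\mathcal A_j|_1^l$, and choose its entries independently in proportion to their moduli. By Hoeffding's inequality, $\widetilde O(\Lambda^2/\varepsilon^2)$ fresh samples per round give error $\varepsilon/16$ throughout, with total failure probability $\delta/2$. $\square$

Taking $t_0=1/M$ gives Result 2.

## Appendix E: Optimality of query complexity and time resolution

**Theorem 3.** For all sufficiently large $M$, the following holds on $n=\Theta(M)$ qubits. Consider an adaptive protocol that makes at most $N$ product Pauli queries, each of duration at least $t_0$, and succeeds with probability at least $2/3$ on every instance of Problem 1.

1. If it estimates all coefficients to error $\varepsilon\le1/6$, and $\eta\le1/2$, then $N=\Omega(M^3\log M\cdot e^{Mt_0/13}/\varepsilon^2)$. This holds even if the supports are given.
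2. If it identifies the support of $a$, then $N=\Omega(M^3\log M\cdot e^{Mt_0/13}/\eta^2)$.

### 1. Construction

Let $n=2K+1$ be the largest odd integer at most $M/24$, and number the qubits $0,\dots,2K$. Write $X_i,Z_i$ for single-qubit labels. For $1\le j\le K$, let $s_j$ have the letter $Z$ on every qubit except $j$, and put

$$
G_j=\operatorname{span}\{X_0,Z_0,Z_j,s_j\},\qquad A_j=Z_{K+j}+G_j.
$$

Each $A_j$ has $16$ elements. On the last $K$ qubits, these elements equal $Z_{K+j}$ or its complementary $Z$-string. Hence, for $K\ge3$, the sets $A_j$ are disjoint and avoid $0$. Define

$$
\mathcal K_j(P_q)=
\begin{cases}
16\,(-1)^{\langle Z_{K+j},q\rangle}\,iP_qP_{s_j},&q_0=X\text{ and }\langle Z_j,q\rangle=\langle s_j,q\rangle=1,\\
0,&\text{otherwise.}
\end{cases}
$$

The condition fixes the restriction of $\langle\cdot,q\rangle$ to $G_j$. Expanding its indicator in characters gives $\mathcal K_j(\rho)=i\sum_{x\in A_j}\pm P_x\rho P_xP_{s_j}$. The matrix of $\mathcal K_j$ thus has unimodular entries at $(x,x+s_j)$ for $x\in A_j$ and no other entries. Its operator norm is $1$.

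Every nonzero output above is $\pm16P_{q+s_j}$, with the letter $Y$ on qubit $0$. So $\mathcal K_j$ preserves Hermiticity, and its matrix is Hermitian. Its outputs are also traceless, which gives $\sum(\mathcal K_j)_{uv}P_vP_u=0$. Therefore $\mathcal K_j$ has the dissipative form in (1), with a vanishing anticommutator.

Next choose a small-bias set [17]. We need a set $E$ of $8n$ nonzero $Z$-strings such that every label containing an $X$ or a $Y$ anticommutes with at least $n$ of them. For independent uniform strings, Hoeffding's inequality bounds the failure probability by $2^ne^{-9n/4}$. Repeated or zero strings occur with probability $O(n^22^{-n})$. Hence $E$ exists for large $n$.

With $D=E\cup\bigcup_jA_j$, define

$$
\mathcal B(\rho)=\sum_{x\in D}(P_x\rho P_x-\rho),\qquad
\mathcal L_\theta=\mathcal B+\sum_{j=1}^K\theta_j\mathcal K_j,\qquad\theta\in[0,1]^K.
$$

The matrix $a$ is the identity on $D$ plus disjoint Hermitian blocks of norm at most $1$, so it is positive semidefinite. It has at most $8n+32K\le M$ nonzero entries, each of modulus $1$ or $\theta_j$.

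### 2. Information in one query

**Lemma 7.** Let $n\ge16$. The outcome distribution of a query of duration $t>0$ depends on at most one parameter $\theta_j$. Changing that parameter by $\Delta$ gives relative entropy at most $256\Delta^2e^{-2nt}/n^2$.

*Proof.* We have $\mathcal B(P_q)=-\gamma(q)P_q$, where $\gamma(q)\ge2n$ whenever $q$ contains an $X$ or a $Y$. Each $\mathcal K_j$ requires $X$ on qubit $0$ and outputs $Y$ there. Hence $\mathcal K_{j'}e^{t\mathcal B}\mathcal K_j=0$ for all $j,j'$, and the Dyson series stops at first order:

$$
e^{t\mathcal L_\theta}(P_q)=e^{-t\gamma(q)}P_q+\sum_j\theta_j\mathcal K_j(P_q)\int_0^te^{-(t-t')\gamma(q+s_j)-t'\gamma(q)}\,dt'. \tag{E1}
$$

When $\mathcal K_j(P_q)\ne0$, the integral is at most $te^{-2nt}$.

Expanding the input state and the measurement projector gives

$$
\Pr[o]=4^{-n}\sum_{(q,s)\text{ read}}\sigma^qo^{q+s}\operatorname{tr}[P_{q+s}e^{t\mathcal L_\theta}(P_q)].
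$$

So $\theta_j$ appears only if the setting reads some $(q,s_j)$ with $\mathcal K_j(P_q)\ne0$. This forces $(p_0,m_0)=(X,Y)$ and $p_j=m_j\in\{X,Y\}$. It also forbids $p_i=m_i\in\{X,Y\}$ for $i\ne j$, since such a qubit cannot read the letter $Z$ of $s_j$. These requirements hold for at most one $j$.

Fix such a setting. On a qubit with $p_i=m_i=Z$, multiplication by $Z_i$ commutes with the channel. Summing over $q_i$ gives a factor $1+\sigma_io_i$ in sector $0$ and a factor $\sigma_i(1+\sigma_io_i)$ in sector $s_j$. That outcome is therefore deterministic. On a qubit with $p_i\ne m_i$, the sector determines $q_i$.

Sector $0$ now leaves two terms, with $q_j\in\{0,p_j\}$. Sector $s_j$ leaves one term, with $q_j=p_j$. By (E1), the remaining outcomes have density

$$
1+\lambda\sigma_jo_j+\theta_j\beta\,o^{q'}
$$

relative to the uniform distribution. Here $q'$ is a fixed label, $0\le\lambda\le e^{-2nt}$, and $|\beta|\le16te^{-2nt}$.

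Since $|\beta|/(1-\lambda)\le16t/(e^{2nt}-1)\le8/n\le1/2$, the density is at least $(1-\lambda)/2$. The relative entropy is at most the $\chi^2$ divergence, which is at most

$$
\frac{2\Delta^2\beta^2}{1-\lambda}\le\frac{512\Delta^2t^2e^{-2nt}}{e^{2nt}-1}\le\frac{256\Delta^2e^{-2nt}}{n^2}.\qquad\square
$$

### 3. Reduction to identifying the parameters

*Proof of Theorem 3.* Draw the $\theta_j$ independently and uniformly from a two-point set. For part 1 use $\{1/2,\,1/2+3\varepsilon\}$, so that all instances have the same support. For part 2 use $\{0,\eta\}$. Let $\Delta$ be the distance between the two values. In both cases a successful protocol identifies all of $\theta$.

The protocol's choices contribute factors to the likelihood that do not depend on $\theta$. By Lemma 7, each outcome contributes a factor depending on at most one $\theta_j$. The posterior is therefore a product distribution, even for adaptive protocols.

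Let $L_j$ be the final posterior log-odds of the true value of $\theta_j$ against the other value. Given the transcript, the probability of identifying $\theta$ is at most

$$
\prod_j\big(1+e^{-|L_j|}\big)^{-1}\le\Big(1+\sum_je^{-|L_j|}\Big)^{-1}.
$$

Overall success probability $2/3$ requires this bound to be at least $1/2$ with probability at least $1/3$. On that event $\sum_je^{-|L_j|}\le1$, and Jensen's inequality gives $\sum_j|L_j|\ge K\ln K$.

Since $e^{-L_j}$ is a likelihood ratio, $\mathbb Ee^{-L_j}\le1$. Combining this with $|L|\le L+2e^{-L}$ yields

$$
\mathbb E\sum_jL_j\ge K\big(\tfrac13\ln K-2\big).
$$

On the other hand, the conditional expected increment of $\sum_jL_j$ in one query is a relative entropy bounded by Lemma 7. Hence

$$
N\ge\frac{n^2e^{2nt_0}}{256\Delta^2}\,K\big(\tfrac13\ln K-2\big).
$$

Finally, $K=\Theta(M)$ and $2n\ge M/13$ for large $M$. $\square$

## Appendix F: Learning without a smallest-coefficient promise

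**Theorem 4.** Fix an integer $k\ge2$ and let $t_0=0$. Suppose only that $\mathcal L$ has at most $M$ nonzero coefficients, each of modulus at most $1$. All coefficients can be estimated to error $\varepsilon$, with probability at least $0.9$, using

$$
\widetilde O\Big((M/\varepsilon)^{2+4/(k-1)}+M^{4k+2}/\varepsilon^2\Big)
$$

product Pauli queries.

*Proof.* Take $r=\lceil\log_2(16M/\varepsilon)\rceil$. Apply Lemma 3 with $\zeta=\varepsilon$, $\delta=0.01$ and the larger scale $\Lambda=2MrR$, where $R\ge1$. This uses $2N_1=R^2\,\widetilde O(M^2/\varepsilon^2)$ queries, all with $t|\mathcal L|_1\le1/R$.

Let $S$ consist of $0$, the labels in $\mathcal S_D$, and the labels of the active sectors. Then $|S|\le2M+1$, and every nonzero entry of $\mathcal L$ is indexed by $S\times S$. The terms of order at most $k$ in $e^{t\mathcal L}$ involve only labels in the $k$-fold sumset $kS$. By (A1),

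$$
\sum_{v\notin kS}\chi_{vv}(t)\le\sum_{l>k}\frac{R^{-l}}{l!}\le R^{-k-1}.
$$

Choose $R=\widetilde O((M/\varepsilon)^{2/(k-1)})$ so that $2N_1R^{-k-1}\le0.01$. With probability at least $0.99$, every observed flip pattern is then the $X$-part or $Z$-part of a label in $kS$. In that case $|\mathcal C|\le(2M+1)^{2k}$. Abort if this bound fails.

By Lemma 3 and Hermiticity, every entry with $|\mathcal L_{uv}|\ge\varepsilon$ has $u,v\in\mathcal C$, except with probability $0.01$. Return to $\Lambda=5M$ and run the dedicated design for each of the at most $|\mathcal C|^2$ sectors in $\mathcal C+\mathcal C$. Lemma 2 and (B1) estimate all entries in $\mathcal C\times\mathcal C$ to error $\varepsilon$, with total failure probability $0.01$, using $\widetilde O(M^2/\varepsilon^2)$ queries per sector. Report zero for all other entries and apply (A2). $\square$
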